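# Pairing scores of periodic $s$-of-$k$ games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an $s$-of-$k$ game, Maker scores a point for every winning set of a $k$-uniform hypergraph in which she claims at least $s$ vertices. Duchêne, Gledel and Stojaković bounded her score on four grids, both under optimal play and when she must follow a pairing strategy. We ask whether the asymptotic scores per winning set can be computed from a description of a periodic board.

The optimal score can always be computed to any prescribed precision. The pairing score obeys a dichotomy. It equals $1/2$ if $k=2s-1$, and for every other fixed pair $1\le s\le k$ no algorithm approximates it to a prescribed precision. This part relies on the undecidability theorem of Bowen, Chapman, Lubotzky and Vidick. By a separate, elementary argument, we show that it is undecidable whether the pairing score is positive, when $s=k$ and $k$ is part of the input. Both negative results hold for boards made of disjoint copies of one finite hypergraph.

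We also give a pairing with which Maker fully claims at least $n/630-o(n)$ of the $n$ rhombi of a large triangular grid. This disproves a conjecture of Duchêne, Gledel and Stojaković.

## 1 Introduction

### 1.1 Pairing strategies in scoring games

In a Maker–Breaker game, two players take turns claiming vertices of a hypergraph, whose edges are called winning sets. In the scoring version, studied by Bagan et al. [1], Maker tries to claim as many winning sets as possible. Duchêne, Gledel and Stojaković [7] extended it to *$s$-of-$k$ games*. Here all winning sets have size $k$, and a winning set is *good* if Maker claims at least $s$ of its vertices, where $1\le s\le k$. The number of good sets of a hypergraph $H$ under optimal play, with Maker starting, is denoted by $\mathrm{SC}(H,s)$. The number that Maker can guarantee with a pairing strategy is denoted by $\mathrm{SC}_2(H,s)$.

Pairing strategies go back to Hales and Jewett [9]. Gebauer [8] related Maker's winning pairings to unsatisfiable formulas, and Csernenszky, Martin and Pluhár [6] studied the complexity of Breaker's pairings on finite boards. On a finite board, both scores can of course be found by exhaustive search.

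The boards of [7] are arbitrarily large pieces of grids, and most of the bounds obtained there do not match. Several of the pairings in [7] join two copies of a gadget, and one uses pairs at all scales. For the game of claiming whole rhombi of the triangular grid, its authors conjecture that every pairing scores zero. They remark that exhaustive search is the only known general method for such questions.

This suggests asking whether a general method exists. *Is there an algorithm that takes a periodic board and finds its asymptotic pairing score, or at least decides whether that score is zero?*

### 1.2 Periodic games

A *pairing* is a set of disjoint pairs of vertices. An *outcome* of a pairing is a set formed by choosing one vertex from each pair. As in the proof of [7, Theorem 4], Breaker decides which outcome Maker receives, so we take
$$\mathrm{SC}_2(H,s)=\max_{\text{pairings }P}\ \min_{\text{outcomes }M\text{ of }P}\ \#\{\text{winning sets } e: |e\cap M|\ge s\}.$$
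Giving Maker an opening move changes this number by $O(\Delta)$, where $\Delta$ is the maximum degree. This has no effect on the limits below.

A *periodic game* $\mathcal G$ has board $\mathbb Z^2\times[r]$, and its winning sets are the $\mathbb Z^2$-translates of a given finite nonempty list of $k$-sets. All four grids of [7] are of this form. Let $\mathcal G_L$ be the game induced on $[L]^2\times[r]$, and let $n_L$ be its number of winning sets. We study
$$\rho(\mathcal G,s)=\lim_{L\to\infty}\frac{\mathrm{SC}(\mathcal G_L,s)}{n_L},\qquad \rho_2(\mathcal G,s)=\lim_{L\to\infty}\frac{\mathrm{SC}_2(\mathcal G_L,s)}{n_L}.$$

For a finite hypergraph $H=(V,\mathcal F)$, let $tH$ be the disjoint union of $t$ copies of $H$. Let $H^\infty$ be the periodic game with a separate copy of $H$ at each point of $\mathbb Z^2$. Since $\mathrm{SC}_2(tH,s)$ is superadditive in $t$,
$$|\mathcal F|\,\rho_2(H^\infty,s)=\lim_{t\to\infty}\frac{\mathrm{SC}_2(tH,s)}{t}=\sup_{t\text{ even}}\frac{\mathrm{SC}_2(tH,s)}{t}.\tag{1}$$

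### 1.3 Exposition of the work

Section 2 shows that both limits exist, that $\rho$ is computable, and that $\rho_2=1/2$ when $k=2s-1$. Section 3 disproves the rhombus conjecture. Section 4 shows that the general question behind that conjecture is undecidable when $k$ is part of the input.

Section 5 shows that $\rho_2$ cannot be approximated for any fixed $s,k$ with $k\ne 2s-1$. This includes $s=k=2$, the game Incidence [1] on simple graphs. The proof is a reduction from the problem shown undecidable in the disproof of the Aldous–Lyons conjecture [4, 5]. Lyons, Terlov and Vidnyánszky [11] earlier applied that result to local statistics of bounded-degree graphs.

Thus the optimal score is computable, while the score of the much simpler pairing strategies in general is not. Table 1 lists the results.

| Boards | Parameters | Known from [7] | This paper |
|---|---|---|---|
| triangles of the triangular grid | $s=2,\ k=3$ | $3/8\le\rho_2\le1/2$ | $\rho_2=1/2$ (Th. 3) |
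| rhombi of the triangular grid | $s=k=4$ | $\rho_2\le 1/16$, conjectured $0$ | $\rho_2\ge1/630$ (Th. 4) |
| all periodic games | all $s,k$ | | $\rho$ is computable (Th. 2) |
| all periodic games | $k=2s-1$ | $\rho=1/2$ | $\rho_2=1/2$ (Th. 3) |
| games $H^\infty$ | $s=k$, part of the input | | "$\rho_2>0$" is undecidable (Th. 7) |
| games $H^\infty$ | fixed, $k\ne2s-1$ | | $\rho_2$ cannot be approximated (Th. 10) |

*Table 1. Summary of the results.*

## 2 General results

Two vertices are *twins* if exchanging them preserves the family of winning sets. The following lemma is a pairing analogue of the Super Lemma of [1].

**Lemma 1.** *Let $H$ have an even number of vertices, and fix some disjoint pairs of twins. Then some optimal pairing covers all vertices and contains all these pairs.*

*Proof.* Adding a pair never lowers the score, so we start from an optimal pairing that covers all vertices. Suppose twins $u,u'$ lie in different pairs $ua$ and $u'b$. Replace these by $uu'$ and $ab$. Every new outcome is an old outcome, possibly after exchanging $u$ and $u'$, so the score does not drop. This step breaks none of the fixed pairs already present, and we repeat it. ∎

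**Theorem 2.** *Let $\mathcal G$ be a periodic game with $q$ translation classes of winning sets. Then both limits exist, $\rho(\mathcal G,s)$ can be computed from $\mathcal G$ and $s$ to any prescribed precision, and*
$$\rho_2(\mathcal G,s)=\sup_L \frac{\mathrm{SC}_2(\mathcal G_L,s)}{qL^2}.$$

*Proof.* Suppose each winning set projects into a $D\times D$ square of $\mathbb Z^2$. Then $qL^2-2qDL\le n_L\le qL^2$, and the maximum degree is at most $kq$. The game $\mathcal G_T$ contains $t=\lfloor T/L\rfloor^2$ disjoint copies of $\mathcal G_L$, which we call blocks. Hence $\mathrm{SC}_2(\mathcal G_T,s)\ge t\,\mathrm{SC}_2(\mathcal G_L,s)$, and letting $T\to\infty$ gives the claims about $\rho_2$.

Under unrestricted play, either player can answer in the block where the opponent has just moved, and an extra move never hurts. Playing second in a block costs Maker at most $kq$ points, as she can pretend to have made the first move. Therefore
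$$t\,(\mathrm{SC}(\mathcal G_L,s)-kq)\le \mathrm{SC}(\mathcal G_T,s)\le t\,\mathrm{SC}(\mathcal G_L,s)+(n_T-tn_L).$$
So for every $L$, all limit points of $\mathrm{SC}(\mathcal G_T,s)/n_T$ lie in a computable interval of length at most $(k+2D)/L$. ∎

When $k=2s-1$, the classical copycat strategy is asymptotically optimal.

**Theorem 3.** *If $k=2s-1$, then $\rho_2(\mathcal G,s)=1/2$ for every periodic game $\mathcal G$.*

*Proof.* Every pairing has two disjoint outcomes, and no winning set is good in both. So $\rho_2\le1/2$.

For the lower bound, group the blocks of $\mathcal G_T$ two by two, and pair each vertex with its copy in the partner block. Of two corresponding winning sets, exactly one is good. Thus $\mathrm{SC}_2(\mathcal G_T,s)\ge\lfloor t/2\rfloor n_L$, and $\rho_2\ge n_L/(2qL^2)$ for every $L$. This bound tends to $1/2$. ∎

## 3 Triangular grid, rhombus, $s=k=4$

The winning sets are now the rhombi formed by two adjacent triangles. As in [7], we consider finite pieces of the grid with $n$ rhombi, only $o(n)$ of which lie within any fixed distance of the boundary.

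**Theorem 4.** *On such a grid, Maker has a pairing that gives her at least $n/630-o(n)$ whole rhombi.*

Identify the vertices with $\mathbb Z[\omega]\subset\mathbb C$, where $\omega=e^{\pi\mathrm i/3}$. The *wheel* with centre $c$ consists of $c$ and its *rim* $\{c+\omega^j: j\in\mathbb Z_6\}$. The centre and any three consecutive rim vertices form a rhombus. Two wheels with centres at distance $2$ share only the midpoint, and wheels with more distant centres are disjoint.

**Lemma 5.** *Let a wheel have centre $c$ and rim $r_0,\dots,r_5$ in cyclic order, and let a pairing contain $r_1r_4$ and $r_2r_5$. If an outcome $M$ contains $c$ and $r_0$ but no rhombus, then $r_2,r_4\in M$ and $r_3\notin M$.*

*Proof.* If $r_1\in M$, then each of $r_2,r_5$ completes a rhombus, and $M$ contains one of them. So $r_1\notin M$ and $r_4\in M$. Symmetrically, $r_2\in M$. Now $r_3$ would complete a rhombus. ∎

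We arrange six wheels in a cycle. For $i,j\in\mathbb Z_6$, put $c_j=2\omega^j$ and $r_{j,i}=c_j+\omega^{j+i}$. The only coincidences among these points are $r_{j,2}=r_{j+1,4}$, so there are $36$ of them. The *necklace* consists of these points and the following pairs.

| Wheel | Pairs |
|---|---|
| $0$ | $r_{0,1}r_{0,4},\quad r_{0,2}r_{0,5},\quad r_{0,3}c_1$ |
| $j=1,2,3,4$ | $r_{j,0}r_{j,3},\quad r_{j,2}r_{j,5},\quad r_{j,1}c_{j+1}$ |
| $5$ | $r_{5,0}r_{5,3},\quad r_{5,1}r_{5,5}$ |

These $17$ pairs are disjoint. They leave exactly $c_0=2$ and $r_{0,0}=3$ unpaired, and we call these two vertices the *ends*.

**Lemma 6.** *If a pairing contains the pairs of a necklace, then every outcome containing both ends contains a rhombus.*

*Proof.* Suppose that $M$ contains both ends and no rhombus. Lemma 5 in wheel $0$ gives $r_{0,2},r_{0,4}\in M$ and $r_{0,3}\notin M$. Hence $c_1\in M$.

For $j=1,2,3,4$ in turn, $M$ contains $c_j$ and $r_{j,4}=r_{j-1,2}$. Apply Lemma 5 with the rim numbered from $r_{j,4}$. It gives $r_{j,2}\in M$ and $r_{j,1}\notin M$, so $c_{j+1}\in M$.

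In the last wheel, $M$ therefore contains $c_5$, $r_{5,4}=r_{4,2}$ and $r_{5,2}=r_{0,4}$. This forces $r_{5,3}\notin M$, so $r_{5,0}\in M$. Now each of the paired vertices $r_{5,1},r_{5,5}$ completes a rhombus, a contradiction. ∎

*Proof of Theorem 4.* Translate the necklace by $-4$, so that its ends are $-2$ and $-1$. Add its image under $z\mapsto -z$, whose ends are $2$ and $1$. Add also the wheel with centre $0$, which meets the two necklaces only in $\pm1$, and the four pairs
$$\{1,-1\},\qquad\{\omega^2,-\omega^2\},\qquad\{\omega,2\},\qquad\{-\omega,-2\}.$$
We call the result a *dumbbell*. It has $77$ vertices, and only its centre $0$ is unpaired.

We claim that an outcome $M$ containing $0$ contains a rhombus. By symmetry we may assume $1\in M$. If $\omega\in M$, then each of the paired vertices $\omega^2$ and $-\omega^2=\omega^{-1}$ completes a rhombus with $0,1,\omega$. If $\omega\notin M$, then $2\in M$ and Lemma 6 applies. So two disjoint dumbbells whose centres are paired guarantee one rhombus.

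A dumbbell lies in seven consecutive rows and in the strip $|\mathrm{Re}\,z|\le7$. Its translates by the lattice $15\mathbb Z+7\omega\mathbb Z$, of index $105$, are therefore disjoint. Pair their centres two by two. The grid has three rhombi per vertex, so away from the boundary Maker scores once per $2\cdot105\cdot3=630$ rhombi. ∎

## 4 Disjoint copies, $s=k$

Call a pairing *winning* if each of its outcomes contains a winning set.

**Theorem 7.** *No algorithm decides, given $k$ and a finite $k$-uniform hypergraph $H$, whether $tH$ has a winning pairing for some $t$. Equivalently, it is undecidable whether $\rho_2(H^\infty,k)>0$.*

In particular, the number of copies needed has no computable bound in terms of $H$. Without the restriction to pairings, two copies always suffice. Indeed, if Maker wins on $H$ as first player, she wins on $2H$ as second player, and otherwise she wins on no $tH$.

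### 4.1 Networks

Take a finite alphabet $\Sigma$, distinct letters $\alpha,h\in\Sigma$, and a map $F:\Sigma^2\to\Sigma$. For integers $a,b\ge0$, define $c(a,b)=\alpha$ if $ab=0$, and
$$c(a,b)=F\big(c(a-1,b),\,c(a,b-1)\big)$$
otherwise. The antidiagonals of this array are the successive configurations of a one-dimensional cellular automaton started from the single cell $c(1,1)$. Such automata simulate Turing machines [13], so it is undecidable whether $h$ occurs in the array.

We turn this into a labelling problem. Simulating a machine on a locally checked grid, and excusing the solver wherever the grid is visibly defective, are known devices in distributed computing; see [12, 2].

There are four kinds $(i,j)\in\{0,1\}^2$ of *cells*. Every cell has two *out-ports*, east and north. It has a west *in-port* if $i=1$, and a south in-port if $j=1$. Its east and west ports have *type* (horizontal, $j$), and its north and south ports have type (vertical, $i$). A *network* is a finite set of cells with a partial matching that *links* out-ports to in-ports of the same type.

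A *message* is an element of $(\Sigma\cup\{*\})\times[3]\times[3]$. Consider an assignment of messages to the ports of one cell. Write $(\sigma_W,\lambda_W,\mu_W)$ and $(\sigma_S,\lambda_S,\mu_S)$ for the west and south messages, with $\lambda_W=1$ or $\lambda_S=1$ if the port is absent. The *letter* $\sigma$ of the cell is defined as follows.

- For the kinds $(0,0)$, $(1,0)$ and $(0,1)$, it is $\alpha$, $\sigma_W$ and $\sigma_S$, respectively.
- For the kind $(1,1)$, it is $F(\sigma_W,\sigma_S)$ if $\sigma_W,\sigma_S\in\Sigma$ and $\mu_W=\mu_S$, and it is $*$ otherwise.

The assignment is *valid* if $\sigma\ne h$ and, for some *label* $\lambda\in[3]$, the east message is $(\sigma,\lambda,\lambda_S)$ and the north message is $(\sigma,\lambda,\lambda_W)$. A *solution* of a network is a choice of a valid assignment in every cell, with equal messages on linked ports.

**Lemma 8.** *Some network has no solution if and only if $h$ occurs in the array.*

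*Proof.* Suppose $c(a,b)=h$. Link cells to form the rectangle $[0,a]\times[0,b]$, with kind $(\min(x,1),\min(y,1))$ at position $(x,y)$. In a solution, $\mu_W$ and $\mu_S$ at a cell $(x,y)$ of kind $(1,1)$ both equal the label of $(x-1,y-1)$. By induction, the letter at $(x,y)$ is $c(x,y)$. This is impossible at $(a,b)$.

Now suppose that $h$ does not occur, and take any network. Let $W(z)$ and $S(z)$ be the cells linked to the west and south ports of $z$, when they exist. Inductively, call $z$ *regular* if all its in-ports are linked to regular cells and, in case $z$ has kind $(1,1)$, we have $S(W(z))=W(S(z))$. By the same induction, each regular cell $z$ gets coordinates $(x,y)$ such that cells of kind $(0,0)$ get $(0,0)$, $W(z)$ gets $(x-1,y)$, and $S(z)$ gets $(x,y-1)$. Give a regular cell the letter $c(x,y)$, and every other cell the letter $*$.

Join $S(W(z))$ to $W(S(z))$ whenever both exist and are distinct. Since $W$ and $S$ are injective, the resulting graph has maximum degree at most $2$. Use a proper $3$-colouring of it as the labels, and put $(*,1,1)$ on all unlinked in-ports. The letters and labels now determine all remaining messages.

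The assignment is valid at every regular cell. A non-regular cell either receives the letter $*$, or has kind $(1,1)$ with $W(z),S(z)$ regular and $\mu_W\ne\mu_S$. In both cases its letter $*$ is correct. ∎

### 4.2 Lines

A pairing need not respect ports or types. We will represent each port by a set system so rigid that only pairings resembling links can constrain Breaker.

**Lemma 9.** *Given a finite set $Y$ of colours, one can compute a finite set $X$, positive integers $\ell,m,d$, and for each $y\in Y$ a list of $m$ subsets of $X$ of size $\ell$, called $y$-lines, with the following properties. Each point lies in at most $d$ lines, $m\ge8\ell^2d^2$, and $6\ell d\le2^{\ell/4}$. Moreover, for every $y\in Y$:*

1. *for every matching on $X$, at most $m/10$ of the $y$-lines contain one of its pairs;*
2. *for every $Z\subset X$ with $|Z|\le|X|/2$, at most $m/10$ of the $y$-lines have at least $3\ell/4$ points in $Z$;*
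3. *for every permutation $\varphi$ of $X$, at most $m/10$ of the $y$-lines $A$ satisfy $|\varphi(A)\cap A'|\ge3\ell/4$ for some line $A'$ of another colour.*

*Proof.* The properties can be checked by a finite computation, so it suffices to prove existence. Let $|X|=N$ be large, and put
$$\ell=8\lceil\log_2N\rceil,\qquad m=\lceil N^{3/2}\rceil,\qquad d=\lceil2|Y|m\ell/N\rceil.$$
The two numerical inequalities hold for large $N$. Choose all lines uniformly and independently. By Chernoff's bound, the degree condition holds with probability $1-o(1)$.

Fix $y$ and a matching, a set $Z$ or a permutation, and condition on the lines of the other colours. The $y$-lines then have the property in question independently. In the three cases, the probability is at most
$$\frac{\ell^2}{2N},\qquad e^{-\ell/8},\qquad |Y|\,m\,2^\ell(\ell/N)^{3\ell/4},$$
the second by Hoeffding's inequality. All three bounds are $o(1)$. So the probability that more than $m/10$ of the $y$-lines have the property is at most $2^m\,o(1)^{m/10}\le2^{-m}$. A union bound over the $2^{O(N\log N)}$ choices completes the proof. ∎

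### 4.3 The game

We use two standard results. Haxell's theorem [10] says that if a graph of maximum degree at most $\Delta$, where $\Delta\ge1$, has its vertices partitioned into classes of size at least $2\Delta$, then some independent set meets every class. The Lovász Local Lemma says that finitely many events can be avoided simultaneously if each has probability at most $p$, each is mutually independent of all but $D$ of the others, and $ep(D+1)\le1$.

*Proof of Theorem 7.* Apply Lemma 9 to the set $Y$ of all pairs (type, message). A message at a port is then a colour of that port's type. Give each port $p$ its own copy $X_p$ of $X$, carrying only the lines whose colour has the type of $p$.

The vertices of a cell are those of its ports. Call a set $M$ of these vertices *harmless* if the cell has a valid assignment $(y_p)$ such that

- in each out-port $p$, some $y_p$-line is disjoint from $M$;
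- in each in-port $p$, no line of a colour other than $y_p$ is contained in $M$.

The empty set is harmless, and subsets of harmless sets are harmless. The winning sets of the cell are its minimal sets that are not harmless. Let $H_0$ be the disjoint union of four cells, one of each kind. We claim that some $tH_0$ has a winning pairing if and only if some network has no solution.

**From a network to a pairing.** Take a network with no solution, and find its cells in some $tH_0$. For each out-port $p$ linked to an in-port $p'$, pair the corresponding points of $X_p$ and $X_{p'}$. Suppose an outcome $M$ is harmless in every cell, with assignments $(y_p)$. For each link, $M$ avoids a $y_p$-line in $X_p$, so it contains that line in $X_{p'}$. Hence $y_{p'}=y_p$. The assignments then form a solution, a contradiction. So the pairing is winning.

**Defeating an arbitrary pairing.** Suppose that every network has a solution, and let $P$ be any pairing of $tH_0$. Write $P(A)$ for the set of partners of the vertices in $A$. Link an out-port $p$ to an in-port $p'$ if they have the same type and more than half of $X_p$ is paired into $X_{p'}$. This defines a network, and we fix a solution $(y_p)$.

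Call a line in an in-port $p'$ *dangerous* if its colour is not $y_{p'}$. Call a $y_p$-line $A$ in an out-port $p$ *usable* if it contains no pair of $P$, and $P(A)$ has fewer than $3\ell/4$ points in each dangerous line.

We show that each out-port $p$ has at least $m/2$ usable lines. For each in-port $p'$, let $Z_{p'}$ be the set of points of $X_p$ paired into $X_{p'}$. These sets are disjoint, and there are three ways for a $y_p$-line to be unusable.

- It contains a pair. By property 1, this excludes at most $m/10$ lines.
- It fails because of an in-port $p'$ with $|Z_{p'}|\le|X|/2$. All such sets $Z_{p'}$ can be merged into at most three sets of size at most $|X|/2$, by merging the two smallest as long as four remain. By property 2, this excludes at most $3m/10$ lines.
- It fails because of an in-port $p'$ with $|Z_{p'}|>|X|/2$. There is at most one such port. Either it has a different type from $p$, or it is linked to $p$. In both cases its dangerous lines have colours other than $y_p$. Extend the map given by $P$ on $Z_{p'}$ to a permutation of $X$. By property 3, this excludes at most $m/10$ lines.

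Say that usable lines $A,B$ in different out-ports *conflict* if $P(A)$ meets $B$, or if some dangerous line meets both $P(A)$ and $P(B)$. Each usable line conflicts with at most $\ell d+\ell^2d^2\le m/4$ others. By Haxell's theorem, we can choose one usable line in each out-port with no conflicts.

No pair of $P$ lies in the union of the chosen lines. We may therefore give all their vertices to Breaker and put the partners of these vertices in $M$. Decide each remaining pair by an independent fair coin.

A dangerous line meets $P(A)$ for at most one chosen line $A$. So fewer than $3\ell/4$ of its points were put in $M$ before the coin tosses, and it ends up inside $M$ with probability at most $2^{-\ell/4}$. This event involves at most $\ell$ coins, and each coin affects at most $2d$ dangerous lines. As $6\ell d\le2^{\ell/4}$, the Local Lemma gives an outcome containing no dangerous line. That outcome is harmless in every cell, so $P$ is not winning. This proves the claim.

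**Uniformity.** Let $k$ be the largest size of a winning set of $H_0$. For each winning set $e$, add $k-|e|$ new pairs of vertices. Replace $e$ by the $2^{k-|e|}$ sets consisting of $e$ and one vertex from each new pair. Call the resulting $k$-uniform hypergraph $H$.

The new pairs are twins. By Lemma 1, for even $t$, the game $tH$ has a winning pairing if and only if $tH_0$ does. The theorem now follows from Lemma 8 and (1). ∎

## 5 Disjoint copies, $k\ne2s-1$

Theorem 7 does not fix $k$. It also does not rule out approximation, since a positive score may be extremely small. The next result completes the dichotomy begun in Theorem 3.

**Theorem 10.** *Fix $1\le s\le k$ with $k\neq2s-1$. No algorithm, given a finite $k$-uniform hypergraph $H$ and a rational $\varepsilon>0$, computes $\rho_2(H^\infty,s)$ to within $\varepsilon$.*

A *test* consists of a finite nonempty set $S$, a finite subset $K$ of the free group on $S$, and a map $D:2^K\to\mathbb Q\cap[0,1]$. For an action of the free group on $[t]$, put $K_i=\{w\in K:w\cdot i=i\}$. The *sofic value* of the test is the supremum of $\frac1t\sum_iD(K_i)$ over all $t$ and all such actions. By doubling an action, we may assume that $t$ is even. The subgroup tests of [4] take this form after averaging over their challenges.

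**Theorem 11** ([4, 5]; see also [11, Theorem 8]). *No algorithm, given a test and a rational $\varepsilon>0$, computes its sofic value to within $\varepsilon$.*

We pass through an intermediate problem. Let $U$ be a finite set partitioned into *types*, and let $f:\{\pm1\}^U\to\mathbb Q$. For even $t$, a *typed pairing* is a perfect matching of $[t]\times U$ in which paired vertices have the same type. We write its outcomes as vectors $x=(x_1,\dots,x_t)$, where $x_i\in\{\pm1\}^U$ describes copy $i$. The value $+1$ marks Maker's vertices, so paired vertices have opposite signs. Define
$$\operatorname{val}(f)=\sup_{t\text{ even}}\ \max_{P\text{ typed}}\ \min_{x\text{ outcome of }P}\ \frac1t\sum_{i=1}^tf(x_i).$$
Call $f$ *even* if $f(-x)=f(x)$ for all $x$.

### 5.1 From tests to functions

**Lemma 12.** *From a test, one can compute a typed set $U$ and an even function $f$ such that $\operatorname{val}(f)$ is the sofic value of the test.*

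Maker's pairing will encode an action and a colouring. Whenever $i$ and $w\cdot i$ have the same colour, she is in effect claiming that they are equal. Breaker refutes false claims with a second colouring.

*Proof.* Let $Q=\{0,1\}^\kappa$, with $\kappa\ge1$ and $2^\kappa>2|K|$. Given an action, call $\chi:[t]\to Q$ *proper* if $\chi(w\cdot i)\ne\chi(i)$ for all $i$ and all $w\in K\setminus K_i$. A proper colouring always exists, by the greedy algorithm.

Let $B$ be a ball around $1$ in the free group that contains $K$. A *view* is a map $v=(v',v''):B\to Q^2$. With $A=\{w\in K:v'(w)=v'(1)\}$, its *payoff* is
$$\pi(v)=D(A)-\mathbf 1\big[v''(w)\ne v''(1)\text{ for some }w\in A\big].$$
Given an action and two colourings $\chi,\lambda:[t]\to Q$, the *true view* at $i$ is $w\mapsto(\chi(w\cdot i),\lambda(w\cdot i))$. For this view we always have $A\supseteq K_i$. If $\chi$ is proper, its payoff equals $D(K_i)$. If $\lambda$ is proper, its payoff is at most $D(K_i)$, because $A\ne K_i$ then incurs the penalty.

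**The function.** Identify views with strings in $\{\pm1\}^L$, where $L=2\kappa|B|$. The types of $U$ are:

- $\{o_{a,l},\bar o_{a,l}\}$ for $a\in S$ and $0\le l\le L$, where the vertices with $l=0$ are called *guides*;
- $\{p_j,q_{j,0},q_{j,1}\}$ for $j\in[\kappa]$, whose vertices are called *selectors*.

For each $a\in S$, a vector $x\in\{\pm1\}^U$ *sends* the view $(x(o_{a,0})x(o_{a,l}))_{l\in[L]}$ and *receives* the view $(x(\bar o_{a,0})x(\bar o_{a,l}))_{l\in[L]}$. Call $x$ *coherent* if the following conditions hold.

1. It sends the same view $v$ for every $a$.
2. For every $a$, the view $u$ received for $a$ satisfies $u(wa)=v(w)$ whenever $w,wa\in B$.
3. For every $j$, we have $x(q_{j,0})\ne x(q_{j,1})$, and the $j$-th bit of $v'(1)$ is the unique $b$ with $x(q_{j,b})\ne x(p_j)$.

Put $C=2|B|+1$. Let $f_0(x)=\pi(v)$ if $x$ is coherent, and $f_0(x)=C$ otherwise. Let $\Phi(x)$ be the sum of all entries of the sent strings minus the sum of all entries of the received strings. The function $f=f_0+2C\Phi$ is even.

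**Lower bound.** Take an action on $[t]$, with $t$ even, and a proper colouring $\chi$. Pair $(i,o_{a,l})$ with $(a\cdot i,\bar o_{a,l})$. Pair $(i,p_j)$ with $(i,q_{j,b})$, where $b$ is the $j$-th bit of $\chi(i)$. Pair the remaining selectors arbitrarily within their types.

In any outcome, copy $a\cdot i$ receives for $a$ exactly what copy $i$ sends for $a$. Hence $\sum_i\Phi(x_i)=0$. Let $I$ be the set of incoherent copies, and let $v_i$ be the view sent by a copy $i\notin I$. Condition 3 gives $v_i'(1)=\chi(i)$.

Suppose that $B\cdot i$ avoids $I$. Condition 2 and induction on the length of $w$ give $v_i(w)=v_{w\cdot i}(1)$ for all $w\in B$. So $v_i$ is a true view with first colouring $\chi$, and $f_0(x_i)=D(K_i)$.

There are at most $|B||I|$ other copies. Each has $f_0(x_i)\ge D(K_i)-2$, and those in $I$ have $f_0(x_i)\ge D(K_i)+2|B|$. Hence $\sum_if(x_i)\ge\sum_iD(K_i)$.

**Upper bound.** Let $P$ be a typed pairing. For each $a$, its pairs of the form $\{(i,o_{a,0}),(i',\bar o_{a,0})\}$ define a partial injection $i\mapsto i'$. Extend these injections to permutations, obtaining an action. For $l\ge1$, call a pair of type $\{o_{a,l},\bar o_{a,l}\}$ *straight* if it has the form $\{(i,o_{a,l}),(i',\bar o_{a,l})\}$ with $\{(i,o_{a,0}),(i',\bar o_{a,0})\}\in P$. Otherwise call it *stray*. Let $\beta$ be the number of stray pairs.

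Breaker first sets the selectors. The pairs of $P$ on the selectors, together with the edges $q_{j,0}q_{j,1}$ in all copies, form a union of two matchings, which is bipartite. So he can ensure $x(q_{j,0})\ne x(q_{j,1})$ everywhere. Reading the bits as in condition 3 defines a colouring $\chi$. He chooses a proper colouring $\lambda$, and lets $v_i$ be the true view at $i$.

Next he decides the guide pairs by independent fair coins. On each straight pair from copy $i$, he chooses the sign so that the entry sent, and hence the entry received, is the corresponding entry of $v_i$. Straight pairs contribute $0$ to $\sum_i\Phi(x_i)$.

A stray pair $\{z,z'\}$ contributes $x(z)\big(\epsilon x(g)-\epsilon'x(g')\big)$. Here $g\ne g'$ are the guides multiplying $z$ and $z'$ in $\Phi$, and each of $\epsilon,\epsilon'$ is $+1$ for a vertex $o$ and $-1$ for a vertex $\bar o$. If $g,g'$ are paired, then $\epsilon=\epsilon'$ because the pair is stray, and the bracket has absolute value $2$. Otherwise its expected absolute value is $1$. Breaker chooses $x(z)$ to make the contribution nonpositive. For some result of the coin tosses, he obtains $\sum_i\Phi(x_i)\le-\beta$.

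A copy $i$ that meets no stray pair is coherent, with $f_0(x_i)=\pi(v_i)\le D(K_i)$. There are at most $2\beta$ other copies, and each has $f_0(x_i)\le C$. Hence
$$\sum_if(x_i)\le\sum_iD(K_i)+2\beta C-2C\beta=\sum_iD(K_i).\qquad∎$$

### 5.2 From functions to games

**Lemma 13.** *Fix $1\le s\le k$ with $k\ne2s-1$. From a typed set $U$ and an even function $f$, one can compute a $k$-uniform hypergraph $H$ and rationals $c_0$ and $c_1>0$ such that $\rho_2(H^\infty,s)=c_0+c_1\operatorname{val}(f)$.*

Steps 1 and 2 below adapt the standard reduction of pseudo-Boolean functions to quadratic ones by auxiliary variables; see [3]. The additional difficulty is that Maker may pair the auxiliary vertices as she likes.

*Proof.* **Step 1: absolute values.** Let $T\subseteq U$ have even size $m\ge2$, and let $\epsilon=\pm1$. Substituting $b_u=a_ux_u$ gives
$$\sum_{a\in\{\pm1\}^T,\ \prod_u a_u=\epsilon}\Big|\sum_{u\in T}a_ux_u\Big|=A_m+\epsilon B_m\prod_{u\in T}x_u,$$
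where $A_m$ is a constant and
$$B_m=\frac12\sum_{j=0}^m(-1)^j\binom mj|m-2j|=2(-1)^{m/2-1}\binom{m-2}{m/2-1}\neq0.$$
The evaluation holds because the second difference of $j\mapsto|m-2j|$ is $4$ at $j=m/2$ and $0$ elsewhere.

An even function is a rational linear combination of monomials of even degree. We can therefore compute an integer $N>0$, a rational $c$ and a list $\mathcal A$ of vectors in $\{0,\pm1\}^U$ such that
$$Nf(x)=c-\sum_{a\in\mathcal A}|\langle a,x\rangle|.\tag{2}$$
Each vector in $\mathcal A$ has support of even size. After doubling, each also occurs an even number of times.

**Step 2: a graph.** We build a simple graph $\Gamma$ on $U$ and some new vertices. For each entry $a$ of $\mathcal A$, add a type $\{y_a,\bar y_a\}$. Join $y_a$ to every $u$ with $a_u=1$, and $\bar y_a$ to every $u$ with $a_u=-1$. Add also $4|U|$ *anchors* adjacent to both $y_a$ and $\bar y_a$, each forming a type of its own. Vertices of the same type have degrees of the same parity.

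Put $E(x)=\sum_{uv\in\Gamma}x_ux_v$. We claim that for every rational $\gamma\ne0$,
$$\operatorname{val}(\gamma E)=|\gamma|\,(N\operatorname{val}(f)-c).\tag{3}$$
We may assume $|\gamma|=1$. Call a typed pairing *tidy* if it pairs $y_a$ with $\bar y_a$ inside every copy, for every $a$. For a tidy pairing, the edges at anchors contribute $0$. The other edges at $y_a,\bar y_a$ in copy $i$ contribute $\gamma x_i(y_a)\langle a,x_i\rangle$, whose minimum is $-|\langle a,x_i\rangle|$. By (2), tidy pairings give exactly the right-hand side of (3).

It remains to show that other typed pairings are no better. Let $P$ be one, and call $(i,a)$ *loose* if $y_a$ and $\bar y_a$ are not paired inside copy $i$. Suppose there are $\beta$ loose indices. Their $2\beta$ vertices are paired among themselves, and re-pairing them gives a tidy pairing $P'$.

Start from a minimizing outcome of $P'$. Reset the signs of these $2\beta$ vertices by independent fair coins on the pairs of $P$. The contribution of the edges meeting $U$ grows by at most $2|U|\beta$.

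Now consider a pair of anchors belonging to $a$. They lie in different copies $i,i'$. With $\xi_i=x_i(y_a)+x_i(\bar y_a)$, Breaker can make their edges contribute $-|\xi_i-\xi_{i'}|$. If $(i,a)$ is loose, then $\xi_i-\xi_{i'}$ is a linear form in the coins, in which $x_i(y_a)$ has coefficient $1$ or $2$. Its expected absolute value is therefore at least $1$. At least $4|U|\beta/2$ anchor pairs involve a loose index. So for some result of the coin tosses, the anchors contribute at most $-2|U|\beta$. Thus $P$ is no better than $P'$, and (3) follows.

**Step 3: a hypergraph.** Since $k\ne2s-1$, we have $k\ge2$. To *attach a bundle* to a set $e$ of one or two vertices, add $k-|e|$ new pairs of vertices. Take as winning sets the $2^{k-|e|}$ sets consisting of $e$ and one vertex from each new pair. The new pairs are twins. When they are paired, the number of good sets in the bundle is $\sum_{j\ge s-|e\cap M|}\binom{k-|e|}{j}$.

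Up to an additive constant, this number is $2\theta x_u$ for $e=\{u\}$, and $\theta(x_u+x_v)+\gamma x_ux_v$ for $e=\{u,v\}$, where
$$\theta=\frac14\binom{k-1}{s-1}>0,\qquad\gamma=\frac14\left[\binom{k-2}{s-2}-\binom{k-2}{s-1}\right].$$
The coefficient $\gamma$ vanishes exactly when $k=2s-1$, so here $\gamma\ne0$.

Form $H$ by attaching one bundle to each edge of $\Gamma$, and $m_u\ge1$ bundles to each vertex $u$. With the twins paired, one copy of $H$ scores
$$c'+\gamma E(x)+\sum_uh_ux_u,\qquad\text{where } h_u=\theta(\deg u+2m_u)$$
and $c'$ is a computable constant. Let $R$ be $4|\gamma|$ times the number of edges of $\Gamma$. By the parity property in Step 2, we can choose the $m_u$ so that $h$ is constant on each type, and its values on different types differ by at least $R$.

Let $t$ be even. By Lemma 1, some optimal pairing of $tH$ consists of the twin pairs and a perfect matching $P$ of $[t]\times V(\Gamma)$. Suppose $\beta$ pairs of $P$ join different types. Each type has an even number of vertices in these pairs, so we can re-pair those vertices to get a typed pairing $P'$.

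Start from a minimizing outcome of $P'$, in which the linear terms sum to $0$. In each of the $\beta$ mixed pairs of $P$, give Maker the vertex with the smaller value of $h$, and Breaker the other. This is an outcome of $P$ whose linear terms sum to at most $-R\beta$. At most $2\beta$ copies have changed, and in each of them $\gamma E$ has grown by at most $R/2$. So $P'$ is at least as good as $P$.

By (1) and (3), the number of winning sets of $H$ times $\rho_2(H^\infty,s)$ equals $c'+|\gamma|(N\operatorname{val}(f)-c)$. ∎

*Proof of Theorem 10.* By Lemmas 12 and 13, an algorithm approximating $\rho_2(H^\infty,s)$ would approximate the sofic value of every test. This contradicts Theorem 11. ∎

**Corollary 14.** *Fix $1\le s\le k$ with $k\ne2s-1$. No algorithm lists, for every $k$-uniform periodic game $\mathcal G$, upper bounds converging to $\rho_2(\mathcal G,s)$.*

*Proof.* Theorem 2 provides computable lower bounds converging to $\rho_2$. Running both procedures until the bounds are within $\varepsilon$ of each other would contradict Theorem 10. ∎

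## Conclusion

Exhaustive search on a block of side $L$ determines the optimal score of a periodic game to within $O(1/L)$. For pairings, it gives lower bounds that converge to the true value, but for $k\ne2s-1$ no algorithm can tell in general when they are close. In particular, the linear programming bound of [7, Theorem 4] cannot be refined into a computable sequence of upper bounds that always converges to $\rho_2$.

These results do not prevent the solution of individual grids, as Theorems 3 and 4 show. For the rhombus game with $s=4$ we now know that $1/630\le\rho_2\le1/16$, and we have not tried to optimize the lower bound. Two general questions remain open. Does Theorem 7 hold for some fixed $k$? Do Theorems 7 and 10 have analogues for games on $\mathbb Z^2$ that are invariant under all translations, that is, with $r=1$?

## References

[1] G. Bagan, Q. Deschamps, E. Duchêne, B. Durain, B. Effantin, V. Gledel, N. Oijid and A. Parreau. Incidence, a scoring positional game on graphs. *Discrete Math.* 347 (2024), 113570.

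[2] A. Balliu, S. Brandt, D. Olivetti and J. Suomela. How much does randomness help with locally checkable problems? arXiv:1902.06803.

[3] E. Boros and P. L. Hammer. Pseudo-Boolean optimization. *Discrete Appl. Math.* 123 (2002), 155–225.

[4] L. Bowen, M. Chapman, A. Lubotzky and T. Vidick. The Aldous–Lyons conjecture I: Subgroup tests. arXiv:2408.00110.

[5] L. Bowen, M. Chapman and T. Vidick. The Aldous–Lyons conjecture II: Undecidability. arXiv:2501.00173.

[6] A. Csernenszky, R. R. Martin and A. Pluhár. On the complexity of Chooser–Picker positional games. *Integers* 11 (2011), G2.

[7] E. Duchêne, V. Gledel and M. Stojaković. Positional $s$-of-$k$ games. arXiv:2603.05007.

[8] H. Gebauer. Disproof of the neighborhood conjecture with implications to SAT. *Combinatorica* 32 (2012), 573–587.

[9] A. W. Hales and R. I. Jewett. Regularity and positional games. *Trans. Amer. Math. Soc.* 106 (1963), 222–229.

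[10] P. E. Haxell. A note on vertex list colouring. *Combin. Probab. Comput.* 10 (2001), 345–347.

[11] C. Lyons, G. Terlov and Z. Vidnyánszky. The ineffectiveness of the regularity lemma for bounded degree graphs. arXiv:2505.06215.

[12] M. Naor and L. Stockmeyer. What can be computed locally? *SIAM J. Comput.* 24 (1995), 1259–1277.

[13] A. R. Smith III. Simple computation-universal cellular spaces. *J. ACM* 18 (1971), 339–353.
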